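# Second order necessary conditions with a single multiplier for stochastic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of an Itô equation with a fixed initial state and a Brownian filtration. The data are random and $C^2$ with bounded second derivatives, and the dynamics are Lipschitz. From the adjoint state we build a weighted $L^2$ space, containing $L^4$, in which the cost has a second order expansion. This gives a second order necessary condition, with a curvature term, at $L^2$-local solutions over an arbitrary set of controls. It removes the density hypotheses from the polyhedric theorem of Bonnans and Silva, whose structural hypothesis on the data is shown not to be removable. We then combine pointwise control constraints with constraints on expectations of the final and running state. One Fritz John multiplier satisfies the second order condition in all directions of the weighted space, critical or not for the expectation constraints, and these constraints contribute no curvature term. Without control constraints, under a qualification condition, the structural hypothesis and Lipschitz second derivatives, the coercive form of this condition characterizes quadratic growth.

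**Key-words:** Stochastic optimal control, second order optimality conditions, polyhedric constraints, expectation constraints, Lagrange multipliers, quadratic growth.

## 1 Introduction

Consider the controlled stochastic differential equation
$$
dy(t)=f(t,y(t),u(t))\,dt+\sigma(t,y(t),u(t))\,dW(t),\qquad y(0)=y_0\in\mathbb R^n. \tag{1}
$$
The coefficients are random, and $u$ belongs to the space $L^2_{\mathcal F}$ of square integrable, progressively measurable, $\mathbb R^m$-valued processes. With $y_u$ the solution of (1), the cost is
$$
J(u):=\mathbb E\Big(\int_0^T\ell(t,y_u(t),u(t))\,dt+\phi(y_u(T))\Big).
$$
Two problems will be discussed. The first has only *control constraints*, given by a set $\mathcal U\subseteq L^2_{\mathcal F}$:
$$
\operatorname{Min}\ J(u)\quad\text{s.t. } u\in\mathcal U. \tag{SP}
$$
We speak of *local constraints* when, for a progressively measurable multifunction $U$ with closed values,
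$$
\mathcal U=\{u\in L^2_{\mathcal F}\ ;\ u(t,\omega)\in U(t,\omega)\ \text{a.e.}\}. \tag{2}
$$
The second problem also has *expectation constraints*:
$$
\operatorname{Min}\ J(u)\quad\text{s.t. } u\in\mathcal U,\quad G(u)\in K,\quad S(u)(t)\le0\ \text{ for all }t\in[0,T]. \tag{SP′}
$$
Here $K\subseteq\mathbb R^{n_g}$ is closed and convex, and
$$
G(u):=\mathbb E\Big(\int_0^T\gamma(t,y_u,u)\,dt+g(y_u(T))\Big),\qquad S(u)(t):=\mathbb E\,c(t,y_u(t))\in\mathbb R^{n_c}.
$$

For first order conditions we refer to Peng [13] and to the book [18]. Bonnans and Silva [3, Theorem 20] proved that, at a local solution of (SP), the second variation $\Upsilon_2$ is nonnegative on the critical cone. They take $\mathcal U$ closed, convex and polyhedric, with two density properties of bounded directions. They also make a structural hypothesis: either the dynamics are affine, or the cost is Lipschitz and $\sigma_{uu}\equiv0$. Under that hypothesis, for finitely many qualified constraints on the final state and no control constraint, they obtain [3, Theorem 32]
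$$
\max_{\lambda}\Upsilon_2^\lambda(v)\ge0\quad\text{for every critical direction }v, \tag{3}
$$
where $\lambda$ runs over the Lagrange multipliers.

Pointwise conditions for singular controls were later found by Zhang and Zhang [19]. Frankowska, Zhang and Zhang treated nonconvex local constraints through second order tangent sets, using perturbations in $L^4$ [7]. They then added initial-final and running constraints in expectation [8, 9]. Evolution equations are studied in [6, 11]. In their general form, the conditions of [6, 8, 9] have the structure of (3): a critical direction is fixed first, and a multiplier is then obtained by separation. These works allow a free initial state, which we do not.

Our first result concerns (SP). We construct a Hilbert space $V$, with $L^4_{\mathcal F}\subseteq V\subseteq L^2_{\mathcal F}$, in which the cost can be expanded to second order without the structural hypothesis. Theorem 8 is then a second order condition on $V$, with a curvature term, for an arbitrary set $\mathcal U$. Under the structural hypothesis $V=L^2_{\mathcal F}$, and we recover [3, Theorem 20] without its density assumptions. Example 1 shows that [3, Theorem 20] becomes false if the structural hypothesis is simply deleted.

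Our main result, Theorem 13, extends this condition to (SP′). It holds for local constraints and, more generally, for sets with a branching property. No qualification is needed to obtain *one* nonzero multiplier for which the second order condition holds in *every* direction of $V$, as if the expectation constraints were absent. In the setting of [3, Theorem 32], condition (3) becomes
$$
\text{there is a Lagrange multiplier }\lambda\text{ such that }\ \Upsilon_2^\lambda(v)\ge0\ \text{ for all }v\in L^2_{\mathcal F}. \tag{4}
$$
In deterministic optimization, the dependence of the multiplier on the direction, the restriction to critical directions and the envelope term of infinitely many inequalities are all unavoidable in general [1, 10]. Here none of them occurs for the expectation constraints.

The reason is that the noise observed during a short initial period can be used to choose at random between two controls. We take this idea from Pfeiffer [14]. He showed with it that a qualified solution of a Markovian problem with final inequality constraints also solves a problem without these constraints. A duality theory for expectation constraints was developed by Pfeiffer, Tan and Zhou [15], mainly in the weak formulation. Our Proposition 12 is a variant for local solutions, random coefficients and unqualified constraints. It relies on Lyapunov's convexity theorem, whose use for multiplier rules is classical [2]. To our knowledge, the consequences for second order conditions are new.

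Section 2 contains the assumptions, and Section 3 the space $V$ and the expansions. Problems (SP) and (SP′) are treated in Sections 4 and 5, the latter ending with a characterization of quadratic growth. Three technical proofs are deferred to the Appendix.

## 2 Notations, assumptions and problem statement

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, and $(\mathcal F_t)_{t\le T}$ its augmented natural filtration. Processes are progressively measurable, "a.e." refers to $dt\otimes\mathbb P$, and $\omega$ is usually omitted. We write $L^r_{\mathcal F}$ for the processes in $L^r(dt\otimes\mathbb P)$ and $\|\cdot\|_r$ for the norm. The symbol $D$ denotes differentiation in $(y,u)$. For a bilinear map $B$ we set $Bz^2:=B(z,z)$. The constant $C$ may change from line to line.

All data are progressively measurable for fixed $(y,u)$, except $\phi$ and $g$, which are $\mathcal F_T$-measurable. "Bounded" means bounded uniformly in all arguments. The next two assumptions are in force throughout.

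**(H1) [Dynamics]** For $\psi=f,\sigma$, the map $\psi$ is $C^2$ in $(y,u)$, the derivatives $D\psi$ and $D^2\psi$ are bounded, and $\psi(\cdot,0,0)\in L^2_{\mathcal F}$.

**(H2) [Cost and constraints]** The maps $\ell,\gamma,\phi,g,c$ are $C^2$ in $(y,u)$ with bounded second derivatives. At $(y,u)=0$, the maps $\ell,\gamma,\phi,g$ are integrable and their first derivatives are square integrable. The maps $c,c_y,c_{yy}$ are continuous in $(t,y)$, and $c(\cdot,0)$, $c_y(\cdot,0)$ are bounded.

These are weaker than the corresponding assumptions of [3]. They make $u\mapsto y_u$ Lipschitz from $L^2_{\mathcal F}$ to $L^2(\Omega;C([0,T];\mathbb R^n))$. Hence $J$, $G$ and $S:L^2_{\mathcal F}\to C([0,T];\mathbb R^{n_c})$ are continuous.

Two further assumptions are used only where stated. The first is implied by the structural hypothesis of [3].

**(H3)** Either (i) $\sigma_{uu}\equiv0$ and $\ell_y,\gamma_y,\phi_y,g_y,c_y$ are bounded, or (ii) $f$ and $\sigma$ are affine in $(y,u)$.

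**(L)** The second derivatives of all the data are Lipschitz in $(y,u)$, uniformly in $(t,\omega)$.

Local solutions and local minima refer to the norm $\|\cdot\|_2$. For the norm $\|\cdot\|_\infty$, see Remark 2.

## 3 Expansions for the state and the Lagrangian

Fix $\bar u\in L^2_{\mathcal F}$ and set $\bar y:=y_{\bar u}$. Fix also $\lambda=(\alpha,\nu,\mu)$, where $\alpha\ge0$, $\nu\in\mathbb R^{n_g}$, and $\mu$ is an $n_c$-tuple of finite nonnegative measures on $[0,T]$. The Lagrangian, the Hamiltonian and the final function are
$$
\mathcal L(u):=\alpha J(u)+\nu\cdot G(u)+\int_{[0,T]}S(u)\cdot d\mu,
$$
$$
H:=\alpha\ell+\nu\cdot\gamma+p\cdot f+\sum_{i=1}^dq^i\cdot\sigma^i,\qquad\Phi:=\alpha\phi+\nu\cdot g .
$$
For $\lambda=(1,0,0)$ we have $\mathcal L=J$. The *adjoint state* $(p,q)$ solves
$$
p(t)=\Phi_y(\bar y(T))^\top+\int_t^TH_y(s,\bar y,\bar u,p,q)^\top ds+\int_{(t,T]}c_y(s,\bar y)^\top d\mu(s)-\int_t^Tq\,dW. \tag{5}
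$$
For the unknown $\tilde p(t):=p(t)+\int_{[0,t]}c_y(s,\bar y)^\top d\mu(s)$, this is a linear backward equation with bounded coefficients and square integrable data. It has a unique solution with $\mathbb E\sup_t|p(t)|^2+\|q\|_2^2<\infty$, see [5].

From now on $H$ is evaluated at $(p(t),q(t))$. Expressions such as $H_u(t)$ or $Df(t)$ are evaluated at $(\bar y(t),\bar u(t))$.

For a constant $M$, set $a=b:=M$ if $f$ and $\sigma$ are affine. Otherwise set
$$
a:=M(1+|p|+|q|),\qquad b:=\begin{cases}M(1+|p|)&\text{if }\sigma_{uu}\equiv0,\\ a&\text{if not.}\end{cases}
$$
We take $M$ so large that $|D^2H|\le a$ and $|H_{uu}|\le b$ for all $(y,u)$. Under (L), we also require $a$ and $b$ to be Lipschitz constants of $D^2H$ and $H_{uu}$, respectively. Since $a\in L^2_{\mathcal F}$, we may define the weights
$$
N(t):=\Big(1+\mathbb E\Big[\int_t^Ta^2ds\,\Big|\,\mathcal F_t\Big]\Big)^{1/2},\qquad\rho:=N+b,\qquad\pi:=N+\frac{a^2}{N}.
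$$
Controls and states will be measured by
$$
\|v\|_V^2:=\mathbb E\int_0^T\rho|v|^2dt,\qquad\|z\|_Y^2:=\mathbb E\int_0^T\pi|z|^2dt+\sup_{t}\mathbb E|z(t)|^2 .
$$
We let $V$ be the Hilbert space of controls with $\|v\|_V<\infty$.

The weights satisfy $a\le\pi$, $a^2\le\pi\rho$ and $b\le\rho\le2\pi$. Therefore, a bilinear form $B$ on $\mathbb R^n\times\mathbb R^m$ of norm at most $a$, whose $uu$ block has norm at most $b$, satisfies
$$
|B((z,v),(z',v'))|\le(\sqrt\pi\,|z|+\sqrt\rho\,|v|)(\sqrt\pi\,|z'|+\sqrt\rho\,|v'|). \tag{6}
$$

**Lemma 1.** *The inclusions $L^4_{\mathcal F}\subseteq V\subseteq L^2_{\mathcal F}$ hold and are continuous. Under (H3), $V=L^2_{\mathcal F}$ with equivalent norms.*

*Proof.* The first claim follows from $\rho\ge1$ and $\rho\in L^2_{\mathcal F}$. Under (H3.ii), $\rho$ is bounded. Under (H3.i), the equation for $\tilde p$ has a bounded final value and a bounded source term. Apply Itô's formula to $e^{\Lambda t}|\tilde p(t)|^2$, with $\Lambda$ large, and take conditional expectations. This gives
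$$
|\tilde p(t)|^2+\mathbb E\Big[\int_t^T|q|^2ds\,\Big|\,\mathcal F_t\Big]\le C.
$$
So $p$, $b$ and $N$ are bounded, and hence so is $\rho$. □

### 3.1 First order expansions

The expansions rest on the following estimate. The weight on its left dominates $a$, and hence the Hessian of $H$, while only $N$ appears on its right.

**Lemma 2.** *Let $r\ge2$. Suppose that $dz=\xi\,dt+\eta\,dW$ and $z(0)=0$, with $|\xi|+|\eta|\le L|z|+h$ for a constant $L$ and a process $h\ge0$. Then*
$$
\sup_t\mathbb E|z(t)|^r+\mathbb E\int_0^T\pi|z|^rdt\le C\,\mathbb E\int_0^TNh^rdt,
$$
*where $C$ depends only on $L$, $T$ and $r$.*

*Proof.* See Section 6.1. □

For $v\in L^2_{\mathcal F}$, set $\delta y[v]:=y_{\bar u+v}-\bar y$. Let $y_1[v]$ solve the linearized equation
$$
dy_1=Df(t)(y_1,v)\,dt+D\sigma(t)(y_1,v)\,dW,\qquad y_1(0)=0 .
$$

**Lemma 3.** *We have $\|\delta y[v]\|_Y+\|y_1[v]\|_Y\le C\|v\|_V$. If $\theta_k\downarrow0$ and $v_k\to v$ in $V$, then $\|\theta_k^{-1}\delta y[\theta_kv_k]-y_1[v]\|_Y\to0$.*

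*Proof.* The first claim is Lemma 2 with $r=2$ and $h=C|v|$.

For the second, put $z_k:=\theta_k^{-1}\delta y[\theta_kv_k]$ and $z:=y_1[v]$. For $\psi=f,\sigma$, let
$$
D_k\psi:=\int_0^1D\psi(t,\bar y+s\theta_kz_k,\bar u+s\theta_kv_k)\,ds .
$$
The drift and the diffusion coefficient of $z_k-z$ have the form
$$
D_k\psi\,(z_k-z,v_k-v)+(D_k\psi-D\psi(t))(z,v). \tag{7}
$$
Hence Lemma 2 applies with
$$
h_k=C|v_k-v|+C\min\{1,\theta_k|z_k|+\theta_k|v_k|\}\,(|z|+|v|).
$$
The minimum tends to $0$ in measure, and $N(|z|+|v|)^2$ is integrable. By dominated convergence, $\mathbb E\int_0^TNh_k^2\,dt\to0$. □

### 3.2 Second order expansions

Since $H_u(\cdot)\in L^2_{\mathcal F}$, the form
$$
\Upsilon_1(v):=\mathbb E\int_0^TH_u(t)v(t)\,dt
$$
is continuous on $L^2_{\mathcal F}$. For $v\in V$ and $y_1=y_1[v]$, define
$$
\Upsilon_2(v):=\mathbb E\Big(\int_0^TD^2H(t)(y_1,v)^2dt+\Phi_{yy}(\bar y(T))y_1(T)^2+\int_{[0,T]}c_{yy}(t,\bar y)y_1^2\cdot d\mu\Big).
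$$
We also need an averaged version. For $w\in V$, write $y^s:=\bar y+s\,\delta y[w]$ and
$$
\begin{aligned}
Q_w(z,v):=2\int_0^1(1-s)\,\mathbb E\Big(&\int_0^TD^2H(t,y^s,\bar u+sw)(z,v)^2dt\\
&+\Phi_{yy}(y^s(T))z(T)^2+\int_{[0,T]}c_{yy}(t,y^s)z^2\cdot d\mu\Big)ds .
\end{aligned}
$$
Thus $\Upsilon_2(v)=Q_0(y_1[v],v)$. Set $\|(z,v)\|:=\|z\|_Y+\|v\|_V$. By (6), the integrals converge absolutely when this norm is finite, and
$$
|Q_w(z,v)-Q_w(z',v')|\le C\,\|(z-z',v-v')\|\,\|(z+z',v+v')\| \tag{8}
$$
with $C$ independent of $w$. In particular, $\Upsilon_2$ is a continuous quadratic form on $V$.

The next identity is the classical formula for the increment of the cost.

**Lemma 4.** *For all $w\in V$,*
$$
\mathcal L(\bar u+w)-\mathcal L(\bar u)=\Upsilon_1(w)+\tfrac12Q_w(\delta y[w],w).
$$

*Proof.* Write $\delta y:=\delta y[w]$. Let $\delta\psi$ be the increment of a map $\psi$ from $(\bar y,\bar u)$ to $(\bar y+\delta y,\bar u+w)$. The process $\delta y$ is continuous and vanishes at $0$. Integration by parts of $p\cdot\delta y$ and (5) give
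$$
\mathbb E\Big(\Phi_y\,\delta y(T)+\int_{[0,T]}c_y\,\delta y\cdot d\mu\Big)=\mathbb E\int_0^T\Big(p\cdot\delta f+\sum_iq^i\cdot\delta\sigma^i-H_y(t)\delta y\Big)dt .
$$
The stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality. It follows that $\mathcal L(\bar u+w)-\mathcal L(\bar u)-\Upsilon_1(w)$ equals
$$
\mathbb E\Big(\int_0^T[\delta H-DH(t)(\delta y,w)]\,dt+[\delta\Phi-\Phi_y\,\delta y(T)]+\int_{[0,T]}[\delta c-c_y\,\delta y]\cdot d\mu\Big).
$$
Apply Taylor's formula to each bracket. □

**Proposition 5.** *If $\theta_k\downarrow0$ and $v_k\to v$ in $V$, then*
$$
\mathcal L(\bar u+\theta_kv_k)=\mathcal L(\bar u)+\theta_k\Upsilon_1(v_k)+\tfrac12\theta_k^2\Upsilon_2(v)+o(\theta_k^2). \tag{9}
$$

*Proof.* Let $w_k:=\theta_kv_k$, and let $z_k,z$ be as in the proof of Lemma 3. By Lemma 4, we must show that $Q_{w_k}(z_k,v_k)\to Q_0(z,v)$. Lemma 3 and (8) give $Q_{w_k}(z_k,v_k)-Q_{w_k}(z,v)\to0$.

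Next, $(\delta y[w_k],w_k)\to0$ in measure for $dt\otimes\mathbb P$. Since $\sup_t\mathbb E|\delta y[w_k](t)|^2\to0$, also $\delta y[w_k]\to0$ in measure for each $(\delta_T+\mu^j)\otimes\mathbb P$. The second derivatives are continuous. The integrands of $Q_{w_k}(z,v)$ are dominated by $2\pi|z|^2+2\rho|v|^2$ in the first term and by $C|z|^2$ in the others. Hence $Q_{w_k}(z,v)\to Q_0(z,v)$. □

Under (L) the remainder is uniform. The following estimate extends [3, Corollary 14] beyond (H3), and is used only in Section 5.3.

**Proposition 6.** *Assume (L). Then, for all $w\in L^\infty_{\mathcal F}$,*
$$
\big|\mathcal L(\bar u+w)-\mathcal L(\bar u)-\Upsilon_1(w)-\tfrac12\Upsilon_2(w)\big|\le C\|w\|_\infty\|w\|_V^2 .
$$

*Proof.* See Section 6.1. □

## 4 Optimality conditions: The case of control constraints

In this section $\mathcal U$ is any subset of $L^2_{\mathcal F}$ containing $\bar u$. The results are stated for local minima of $\mathcal L$ on $\mathcal U$, so that they can be reused in Section 5. For $\lambda=(1,0,0)$, these minima are the local solutions of (SP).

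A sequence $(\theta_k,v_k)$ is *admissible for* $v\in V$ if
$$
\theta_k\downarrow0,\qquad v_k\to v\ \text{ in }V,\qquad \bar u+\theta_kv_k\in\mathcal U.
$$
Let $\mathcal T_V$ be the set of $v\in V$ for which such a sequence exists. The radial cone $\mathcal R_{\mathcal U}(\bar u)$ consists of the $v$ such that $\bar u+\theta v\in\mathcal U$ for all small $\theta>0$. Clearly $\mathcal R_{\mathcal U}(\bar u)\cap V\subseteq\mathcal T_V$.

When $\mathcal U$ is closed and convex, the tangent cone $\mathcal T_{\mathcal U}(\bar u)$ is the $L^2$-closure of the radial cone. The *critical cone* is
$$
\mathcal C(\bar u):=\{v\in\mathcal T_{\mathcal U}(\bar u)\ ;\ \Upsilon_1(v)\le0\}.
$$
Such a set is *polyhedric* at $\bar u$ (see [12]) if $\mathcal R_{\mathcal U}(\bar u)\cap(v^*)^\perp$ is $L^2$-dense in $\mathcal T_{\mathcal U}(\bar u)\cap(v^*)^\perp$ for each $v^*$ normal to $\mathcal U$ at $\bar u$.

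### 4.1 First order necessary conditions

**Proposition 7.** *Let $\bar u$ be a local minimum of $\mathcal L$ on $\mathcal U$. Then $\Upsilon_1\ge0$ on $\mathcal T_V$. If $\mathcal U$ is given by (2) and $U$ has convex values, then a.e. we have $H_u(t)(x-\bar u(t))\ge0$ for all $x\in U(t)$.*

*Proof.* The first claim follows from (9) on dividing by $\theta_k$.

For the second, let $\bar u(t)+v(t)$ be the projection of $\bar u(t)-H_u(t)^\top$ onto $U(t)$. The process $v$ is progressively measurable [16, Theorem 14.37], and $H_uv\le-|v|^2$. Each $v\mathbf 1_{\{|v|\le j\}}$ is bounded and radial, so the first claim forces $v=0$ a.e. This is the stated inequality. □

### 4.2 Second order necessary conditions

Define the *curvature* of $\mathcal U$ in the direction $v\in V$ by
$$
\mathcal K(v):=\inf\Big\{\liminf_k\frac{2\Upsilon_1(v_k)}{\theta_k}\ ;\ (\theta_k,v_k)\text{ admissible for }v\Big\},\qquad\inf\emptyset:=+\infty .
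$$
This is the second subderivative of an indicator function [16, Chapter 13], used as a curvature functional in [4]. Here it is computed in the topology of $V$.

**Theorem 8.** *Assume (H1), (H2), and let $\bar u$ be a local minimum of $\mathcal L$ on $\mathcal U$. Then*
$$
\Upsilon_2(v)+\mathcal K(v)\ge0\quad\text{for all }v\in V. \tag{10}
$$
*In particular:*

(i) *$\Upsilon_2\ge0$ on the closure in $V$ of $\mathcal R_{\mathcal U}(\bar u)\cap V\cap\ker\Upsilon_1$.*

(ii) *If (H3) holds and $\mathcal U$ is closed, convex and polyhedric at $\bar u$, then $\Upsilon_2\ge0$ on $\mathcal C(\bar u)$.*

*Proof.* Along an admissible sequence, $\bar u+\theta_kv_k\to\bar u$ in $L^2_{\mathcal F}$. By (9),
$$
\frac{2\Upsilon_1(v_k)}{\theta_k}+\Upsilon_2(v)+o(1)\ge0,
$$
which gives (10).

If $v\in V$ is radial and $\Upsilon_1(v)=0$, the choice $v_k=v$ shows that $\mathcal K(v)\le0$. So (i) follows from the continuity of $\Upsilon_2$.

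In case (ii), $V=L^2_{\mathcal F}$ by Lemma 1, and $-H_u^\top$ is normal to $\mathcal U$ at $\bar u$ by Proposition 7. By polyhedricity, the closure in (i) is $\mathcal C(\bar u)$. □

For local constraints, the curvature has a pointwise upper bound. Fix any sequence $\theta_k\downarrow0$. For $x\in\mathbb R^m$ set
$$
\kappa(t,x):=\inf\Big\{\limsup_k\frac{2H_u(t)x_k}{\theta_k}\ ;\ x_k\to x,\ \ \bar u(t)+\theta_kx_k\in U(t)\Big\}\in[-\infty,+\infty].
$$

**Lemma 9.** *Let $\mathcal U$ be given by (2) and let $v\in V$. Then $\kappa(\cdot,v(\cdot))$ is progressively measurable. If its positive part is integrable, then $\mathcal K(v)\le\mathbb E\int_0^T\kappa(t,v(t))\,dt$.*

*Proof.* See Section 6.2. □

**Corollary 10.** *Let $\mathcal U$ be given by (2), and let $\bar u$ be a local minimum of $\mathcal L$ on $\mathcal U$. Then*
$$
\Upsilon_2(v)+\mathbb E\int_0^T\kappa(t,v(t))\,dt\ge0\quad\text{for all }v\in V\text{ with }\kappa(\cdot,v)^+\in L^1_{\mathcal F}. \tag{11}
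$$
*If the values of $U$ are convex polyhedra, then $\Upsilon_2(v)\ge0$ for every $v\in V$ such that, a.e., $v(t)$ is tangent to $U(t)$ at $\bar u(t)$ and $H_u(t)v(t)=0$.*

*Proof.* Combine Theorem 8 and Lemma 9. Tangent directions to a polyhedron are radial, so $\kappa(\cdot,v)\le0$ in the last case. □

**Remark 1.** Suppose that $H_uv=0$ and $\operatorname{dist}(\bar u+\theta v+\theta^2h,U)=o(\theta^2)$ a.e., for some process $h$. Then $\kappa(\cdot,v)\le2H_uh$, and (11) gives
$$
\Upsilon_2(v)+2\,\mathbb E\int_0^TH_uh\,dt\ge0 .
$$
This is the type of condition obtained in [7]. We need only $v\in V$ and $(H_uh)^+\in L^1_{\mathcal F}$. No moment of $h$, and no uniformity of the term $o(\theta^2)$, is required.

### 4.3 On the role of the structural hypothesis

In [3, Theorem 20], $\mathcal U$ is polyhedric at each of its points and satisfies two density assumptions, called (H4) and (H5) there. Together these say that, at every $u\in\mathcal U$ and for every normal $v^*$,
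$$
\mathcal R_{\mathcal U}(u)\cap L^\infty_{\mathcal F}\cap(v^*)^\perp\ \text{ is }L^2\text{-dense in }\ \mathcal T_{\mathcal U}(u)\cap(v^*)^\perp. \tag{12}
$$
The next example shows that, without (H3), property (12) does not give the second order condition even in bounded critical directions. So the closure in Theorem 8(i) cannot be taken in $L^2_{\mathcal F}$.

**Example 1.** Take $T=d=m=1$ and $\chi(u):=u^2/(1+u^2)$. The state $(x_1,x_2)$ starts at $0$, and
$$
dx_1=\chi(u)\,dt,\qquad dx_2=dW,\qquad\ell=-u^2,\qquad\phi=x_1x_2 .
$$
These data meet all the smoothness and growth assumptions of [3]. We have
$$
J(u)=\mathbb E\int_0^1(W\chi(u)-u^2)\,dt .
$$
At $\bar u=0$ we find $\Upsilon_1=0$ and $\Upsilon_2(v)=2\,\mathbb E\int_0^1(W-1)v^2dt$.

Consider the following disjoint subsets of $[0,1]\times\Omega$, all of positive measure:
$$
B_0:=\{0\le W<\tfrac12\},\qquad B_k:=\{0\le W-2(1+8^k)<1\}\quad(k\ge1).
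$$
Let $\beta_k:=\mathbf 1_{B_k}/\|\mathbf 1_{B_k}\|_2$, and $v_k:=\beta_0+2^{-k}\beta_k$ for $k\ge1$. If $u=\sum s_kv_k$ is a finite sum with $\|u\|_\infty\le1$, then $\chi(u)\ge u^2/2$. By the Cauchy–Schwarz inequality,
$$
J(u)\ge-\Big(\sum_ks_k\Big)^2+\sum_k2^ks_k^2\ge0 .
$$
Let $(e_k)$ be the Gram–Schmidt orthonormalization of $(v_k)$. Each $e_k$ is bounded. Set
$$
\mathcal U:=\Big\{\sum_{k\ge1}r_ke_k\ ;\ |r_k|\le2^{-k}/\|e_k\|_\infty\Big\}.
$$
This set is compact and convex. By continuity $J\ge0$ on it, so $\bar u=0$ is a global solution.

To check (12), let $h=\sum h_ke_k$ be tangent at some $u\in\mathcal U$ and orthogonal to a normal $v^*$. Each $h_ke_k$ is radial, so $\langle v^*,h_ke_k\rangle\le0$. These numbers add up to zero, hence all vanish. The partial sums of $h$ are therefore bounded, radial and orthogonal to $v^*$.

Finally, $\mathcal C(0)$ is the closed span of the $v_k$. It contains the bounded process $\beta_0=\lim v_k$, and $\Upsilon_2(\beta_0)\le-1$.

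## 5 Optimality conditions: The case of expectation constraints

Let $\bar u$ be feasible for (SP′). A *multiplier* is a nonzero $\lambda=(\alpha,\nu,\mu)$ such that
$$
\alpha\ge0,\qquad\nu\cdot(k-G(\bar u))\le0\ \text{ for all }k\in K,\qquad\mu\ge0,\qquad\int_{[0,T]}S(\bar u)\cdot d\mu=0. \tag{13}
$$
The objects $\mathcal L,H,V,\mathcal T_V,\Upsilon_1,\Upsilon_2,\mathcal K,\kappa$ are those attached to $\lambda$ and $\mathcal U$ in Sections 3 and 4. In particular, admissible sequences need not satisfy the expectation constraints.

For $0<\varepsilon<T$, let $\mathcal U_\varepsilon$ be the set of $u\in\mathcal U$ equal to $\bar u$ on $[0,\varepsilon]\times\Omega$. Set $\mathcal U_+:=\bigcup_\varepsilon\mathcal U_\varepsilon$.

**(B) [Branching]** The set $\mathcal U_+$ is $L^2$-dense in $\mathcal U$. Moreover, $\mathbf 1_Au+\mathbf 1_{A^c}u'\in\mathcal U$ whenever $u,u'\in\mathcal U_\varepsilon$ and $A\in\mathcal F_\varepsilon$.

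Every set of the form (2) satisfies (B), and so does $L^2_{\mathcal F}$. A nonlocal example is the fuel constraint $\int_0^T|u|\,dt\le1$ a.s. For density in that case, use $\bar u$ on $[0,\varepsilon]$ and $(1-\int_0^\varepsilon|\bar u|\,dt)\,u$ afterwards.

### 5.1 First order necessary condition

We use Lyapunov's theorem: a finite nonatomic measure with values in a Euclidean space has a convex range [17, Theorem 5.5].

**Lemma 11.** *Assume (B). Let $u,u'\in\mathcal U_+$, $s\in[0,1]$ and $\eta>0$. Set $F(u):=(J(u),G(u),\|u-\bar u\|_2^2)$. There exists $u''\in\mathcal U_+$ such that*
$$
F(u'')=sF(u)+(1-s)F(u'),\qquad\max_t|S(u'')-sS(u)-(1-s)S(u')|(t)\le\eta .
$$

*Proof.* Choose $\varepsilon$ with $u,u'\in\mathcal U_\varepsilon$. For $A\in\mathcal F_\varepsilon$, let $u_A:=\mathbf 1_Au+\mathbf 1_{A^c}u'\in\mathcal U_\varepsilon$. The states $y_u$ and $y_{u'}$ coincide on $[0,\varepsilon]$, and $\mathbf 1_A$ commutes with stochastic integrals over $(\varepsilon,t]$. By uniqueness,
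$$
y_{u_A}=\mathbf 1_Ay_u+\mathbf 1_{A^c}y_{u'} .
$$
Write $F(u)=\mathbb EX(u)$, where $X(u)$ is the random vector under the expectation. Put
$$
\Xi:=X(u)-X(u'),\qquad\Delta(t):=c(t,y_u(t))-c(t,y_{u'}(t)).
$$
Then
$$
\begin{aligned}
F(u_A)-sF(u)-(1-s)F(u')&=\mathbb E[(\mathbf 1_A-s)\Xi],\\
[S(u_A)-sS(u)-(1-s)S(u')](t)&=\mathbb E[(\mathbf 1_A-s)\Delta(t)].
\end{aligned}
$$
The map $\Delta:[0,T]\to L^1(\Omega)$ is continuous by dominated convergence. So there are $t_1,\dots,t_j$ such that every $t$ satisfies $\mathbb E|\Delta(t)-\Delta(t_i)|\le\eta$ for some $i$.

The space $(\Omega,\mathcal F_\varepsilon,\mathbb P)$ has no atom, because $W(\varepsilon)$ has a density. Apply Lyapunov's theorem to the measure
$$
A\in\mathcal F_\varepsilon\ \mapsto\ \mathbb E\big[\mathbf 1_A\,(\Xi,\Delta(t_1),\dots,\Delta(t_j))\big].
$$
We obtain $A\in\mathcal F_\varepsilon$ with $\mathbb E[(\mathbf 1_A-s)\Xi]=0$ and $\mathbb E[(\mathbf 1_A-s)\Delta(t_i)]=0$ for all $i$. Since $|\mathbf 1_A-s|\le1$, the control $u'':=u_A$ has the required properties. □

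**Proposition 12.** *Let $\bar u$ be a local solution of (SP′), and assume (B). There is a multiplier such that $\mathcal L(u)\ge\mathcal L(\bar u)$ for all $u\in\mathcal U$.*

*Proof.* Let $\mathcal A$ be the set of $(r,x,\varsigma)\in\mathbb R\times\mathbb R^{n_g}\times C([0,T];\mathbb R^{n_c})$ for which some $u\in\mathcal U_+$ satisfies
$$
J(u)-J(\bar u)<r,\qquad G(u)-x\in K,\qquad S(u)<\varsigma .
$$
The last inequality is meant for every component at every time, so it holds with a uniform gap. Lemma 11, with $\eta$ small, shows that $\mathcal A$ is convex.

We claim that $0\notin\mathcal A$. Otherwise some $u\in\mathcal U_+$ has $J(u)<J(\bar u)$, $G(u)\in K$ and $S(u)<0$. Apply Lemma 11 with $u'=\bar u$, $s\in(0,1)$ and $\eta$ small, depending on $s$. We get a feasible $u''$ with
$$
J(u'')<J(\bar u),\qquad\|u''-\bar u\|_2^2=s\|u-\bar u\|_2^2 .
$$
For small $s$ this contradicts local optimality.

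Next we find a nonzero $(\alpha,\nu,\mu)$ such that
$$
\alpha r+\nu\cdot x+\int_{[0,T]}\varsigma\cdot d\mu\ge0\quad\text{on }\mathcal A. \tag{14}
$$
The projection of $\mathcal A$ on $\mathbb R^{n_g}$ is $G(\mathcal U_+)-K$, which is therefore convex. It contains $0$. If its interior is empty, it lies in a hyperplane $\nu^\perp$, and $(0,\nu,0)$ satisfies (14). Otherwise it contains a simplex $\Sigma$ with nonempty interior. Choose a point of $\mathcal A$ above each vertex of $\Sigma$. By convexity, for $R$ large, $\mathcal A$ contains all $(r,x,\varsigma)$ with $x\in\Sigma$, $r>R$ and $\varsigma>R$. Thus $\mathcal A$ has an interior point, and (14) follows from the Hahn–Banach and Riesz theorems.

Since $r$ and $\varsigma$ may be increased within $\mathcal A$, we have $\alpha\ge0$ and $\mu\ge0$. Letting them decrease to $J(u)-J(\bar u)$ and $S(u)$, we obtain
$$
\alpha(J(u)-J(\bar u))+\nu\cdot(G(u)-k)+\int_{[0,T]}S(u)\cdot d\mu\ge0\qquad(u\in\mathcal U_+,\ k\in K).
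$$
Taking $u=\bar u$ and $k=G(\bar u)$, and using $S(\bar u)\le0$, gives $\int S(\bar u)\cdot d\mu=0$. Taking $u=\bar u$ and any $k\in K$ completes (13). Taking $k=G(\bar u)$ gives $\mathcal L\ge\mathcal L(\bar u)$ on $\mathcal U_+$. This extends to $\mathcal U$ by density and continuity. □

By Proposition 7, this multiplier satisfies $\Upsilon_1\ge0$ on $\mathcal T_V$. It can therefore be scaled so that $\alpha=1$ under the following qualification condition.

**(Q)** No multiplier with $\alpha=0$ satisfies $\Upsilon_1\ge0$ on $\mathcal T_V$.

For $\mathcal U=L^2_{\mathcal F}$, (Q) says that no multiplier has both $\alpha=0$ and $H_u=0$.

### 5.2 Second order necessary condition

We can now state the main result.

**Theorem 13.** *Assume (H1), (H2) and (B), and let $\bar u$ be a local solution of (SP′). There exists one multiplier $\lambda$ with all of the following properties.*

(i) *$\bar u$ minimizes $\mathcal L$ on $\mathcal U$.*

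(ii) *$\Upsilon_2(v)+\mathcal K(v)\ge0$ for all $v\in V$.*

(iii) *If $\mathcal U$ is given by (2), in which case (B) is automatic, the conclusions of Corollary 10 hold.*

(iv) *If $\mathcal U=L^2_{\mathcal F}$, then $H_u=0$ a.e. and $\Upsilon_2(v)\ge0$ for all $v\in V$.*

*The space $V$ contains $L^4_{\mathcal F}$, and it equals $L^2_{\mathcal F}$ under (H3). Under (Q) one can take $\alpha=1$.*

*Proof.* Take the multiplier of Proposition 12, which gives (i). Theorem 8 and Corollary 10, applied with this $\lambda$, give (ii) and (iii).

If $\mathcal U=L^2_{\mathcal F}$, every direction is radial. Proposition 7 gives $\Upsilon_1=0$ on $V$, hence $H_u=0$. Then Theorem 8(i) gives (iv).

The statements on $V$ are Lemma 1, and the one on $\alpha$ was noted above. □

To compare with [3, Theorem 32], take $\mathcal U=L^2_{\mathcal F}$, $\gamma=0$ and no running constraint, and let $K$ describe finitely many equalities and inequalities. The qualification condition of [3] is that of Mangasarian and Fromovitz, and it implies (Q). Indeed, if $\alpha=0$ and $H_u=0$, then $\nu\cdot G$ has zero derivative at $\bar u$ in bounded directions. Testing with the strictly feasible direction shows that the inequality components of $\nu$ vanish, and surjectivity shows that the others do. Under (H3), part (iv) is then exactly (4).

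**Remark 2.** Suppose that $\mathcal U$ is given by (2), and that $\bar u$ is optimal only among feasible controls with $\|u-\bar u\|_\infty\le\delta$. We may replace $U(t)$ by its intersection with the closed ball of center $\bar u(t)$ and radius $\delta$. This does not change $\kappa$, and bounded processes are dense in $V$. So (iii) and (iv) remain valid, and (i) holds on the smaller set.

**Remark 3.** If a running constraint is active at $t=0$, a Dirac mass at $0$ is a trivial multiplier, as in the deterministic theory. Condition (Q) excludes this case.

The first example below shows that (B) cannot be omitted. The second shows that Theorem 13 rejects a control which passes both the maximum principle and the test (3).

**Example 2.** Let $T=1$, $dy=u\,dt$ and $y(0)=0$. Minimize $\mathbb E(\int_0^1u^2dt-2y(1)^2)$ subject to $\mathbb E\,y(1)=0$, over the subspace $\mathcal U$ of deterministic controls. Then $\bar u=0$ is a solution. On the constant control $\theta$ we have $\mathcal L=\nu\theta-\alpha\theta^2$, so (i) fails for every multiplier. So does (ii). If $\nu\ne0$, then $\mathcal K(-\nu)=-\infty$. If $\nu=0$, then $\Upsilon_2(1)+\mathcal K(1)=-2\alpha<0$.

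**Example 3.** Let $T=1$, $\sigma=0$ and $u=(u_1,u_2)$. The state starts at $0$, and
$$
dx_1=u_1\,dt,\qquad dx_2=u_2\,dt,\qquad dx_3=\sin^4(u_2)\,dt .
$$
Minimize $\mathbb E\,x_1(1)$ over $L^2_{\mathcal F}$ subject to
$$
\mathbb E[\cos x_2(1)-1-x_1(1)]\le0,\qquad\mathbb E[-x_3(1)-x_1(1)]\le0 .
$$
Hypothesis (H3) holds, and the Mangasarian–Fromovitz condition holds at $\bar u=0$. The multipliers with $\alpha=1$ and $H_u=0$ are given by $\nu\ge0$, $\nu_1+\nu_2=1$. For them,
$$
\mathcal L(u)=\nu_1\mathbb E[\cos x_2(1)-1]-\nu_2\,\mathbb E\int_0^1\sin^4(u_2)\,dt,\qquad\Upsilon_2(v)=-\nu_1\mathbb E\Big(\int_0^1v_2\,dt\Big)^2 .
$$
For $\nu=(1,0)$ the Hamiltonian vanishes identically, so the maximum principle holds. For $\nu=(0,1)$ we have $\Upsilon_2=0$, so (3) holds. But (iv) forces $\nu=(0,1)$, and then (i) fails. Hence $\bar u$ is not a local solution.

### 5.3 On the second order sufficient condition

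In the absence of control constraints, and under the assumptions below, there is no gap between Theorem 13 and a sufficient condition. We assume nothing about the order or the contact set of the running constraint, and no Legendre form is involved.

**Theorem 14.** *Let $\mathcal U=L^2_{\mathcal F}$ and let $\bar u$ be feasible for (SP′). Assume (H1)–(H3), (L) and (Q). For $\beta>0$, consider the following statements.*

$(\mathrm G_\beta)$ *There is $\delta>0$ such that $J(u)\ge J(\bar u)+\frac\beta2\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_\infty\le\delta$.*

$(\mathrm C_\beta)$ *There is a multiplier with $\alpha=1$, $H_u=0$, and $\Upsilon_2(v)\ge\beta\|v\|_2^2$ for all $v\in L^2_{\mathcal F}$.*

*Then $(\mathrm G_\beta)$ implies $(\mathrm C_\beta)$, and $(\mathrm C_\beta)$ implies $(\mathrm G_{\beta'})$ for every $\beta'\in(0,\beta)$.*

*Proof.* Assume $(\mathrm G_\beta)$, and replace $\ell$ by $\ell-\frac\beta2|u-\bar u(t)|^2$. Hypotheses (H2) and (H3) still hold. The adjoint state and $H_u(t)$ do not change, while $\Upsilon_2$ becomes $\Upsilon_2-\alpha\beta\|\cdot\|_2^2$.

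The control $\bar u$ solves the modified problem under the local constraint $|u-\bar u|\le\delta$, for which all bounded directions are radial. Propositions 12 and 7 and Theorem 8(i) give a multiplier with $H_u=0$ and
$$
\Upsilon_2(v)\ge\alpha\beta\|v\|_2^2\quad\text{for all }v\in L^2_{\mathcal F}.
$$
By (Q) we have $\alpha>0$, so $(\mathrm C_\beta)$ holds after scaling.

Conversely, assume $(\mathrm C_\beta)$, and let $u=\bar u+w$ be feasible with $w$ bounded. By (13), Proposition 6 and Lemma 1,
$$
J(u)-J(\bar u)\ge\mathcal L(u)-\mathcal L(\bar u)\ge\big(\tfrac\beta2-C\|w\|_\infty\big)\|w\|_2^2 .
$$
This gives $(\mathrm G_{\beta'})$. □

## 6 Appendix

### 6.1 Weighted estimates

*Proof of Lemma 2.* We may suppose that the right-hand side is finite. The process $N^2+\int_0^\cdot a^2ds$ is a martingale of the Brownian filtration. Hence it has a continuous version, and
$$
d(N^2)=-a^2dt+Z\cdot dW,\qquad\int_0^T|Z|^2dt<\infty\ \text{ a.s.}
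$$
Since $N\ge1$, Itô's formula applies to the square root. With $\zeta:=Z/(2N^2)$,
$$
dN=-\Big(\frac{a^2}{2N}+\frac12N|\zeta|^2\Big)dt+N\zeta\cdot dW .
$$
As in familiar proofs of martingale inequalities, the term in $|\zeta|^2$ will absorb a covariation. The density of the covariation of $N$ and $|z|^r$ is at most
$$
rN|z|^{r-1}|\eta||\zeta|\le\tfrac12N|\zeta|^2|z|^r+\tfrac12r^2N|z|^{r-2}|\eta|^2 .
$$
The drift of $|z|^r$ is at most $r|z|^{r-1}|\xi|+\frac12r(r-1)|z|^{r-2}|\eta|^2$. So the drift of $N|z|^r$ is at most
$$
-\frac{a^2}{2N}|z|^r+N\big(r|z|^{r-1}|\xi|+r^2|z|^{r-2}|\eta|^2\big)\le-\frac{a^2}{2N}|z|^r+C_0N(|z|^r+h^r),
$$
where $C_0=C_0(L,r)$ comes from Young's inequality. With $\Lambda:=C_0+\frac12$ we get
$$
e^{-\Lambda t}N(t)|z(t)|^r+\frac12\int_0^te^{-\Lambda s}\pi|z|^rds\le C_0\int_0^tNh^rds+\mathcal M(t),
$$
where $\mathcal M$ is a continuous local martingale with $\mathcal M(0)=0$. Stop along a localizing sequence and take expectations. Fatou's lemma and $N\ge1$ give the estimate. □

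*Proof of Proposition 6.* Put $\delta y:=\delta y[w]$, $z:=y_1[w]$ and $R:=\|w\|_\infty\|w\|_V$. Lemma 2 with $r=4$ gives, for $x=\delta y$ and $x=z$,
$$
\sup_t\mathbb E|x(t)|^4+\mathbb E\int_0^T\pi|x|^4dt\le C\,\mathbb E\int_0^TN|w|^4dt\le CR^2. \tag{15}
$$
Use (7) with $\theta_k=1$ and $v_k=v=w$. It shows that Lemma 2 applies to $\delta y-z$ with $r=2$ and $h=C(|\delta y|+|w|)(|z|+|w|)$. By (15), $\|\delta y-z\|_Y\le CR$. Then (8) and Lemma 3 yield
$$
|Q_w(\delta y,w)-Q_w(z,w)|\le CR\|w\|_V .
$$
By (L), the choice of $M$, and (6),
$$
|Q_w(z,w)-Q_0(z,w)|\le C\,\mathbb E\int_0^T(|\delta y|+|w|)(\pi|z|^2+\rho|w|^2)\,dt+C\sup_t\mathbb E\big(|\delta y||z|^2\big).
$$
Each term on the right is at most $CR\|w\|_V$:

- For $\pi|\delta y||z|^2$ and for the supremum, use the Cauchy–Schwarz inequality, Lemma 3 and (15).
- For $\pi|w||z|^2$ and $\rho|w|^3$, bound one factor $|w|$ by $\|w\|_\infty$.
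- For the remaining term, $\rho\le2\pi$ gives $\mathbb E\int_0^T\rho|\delta y||w|^2dt\le\sqrt2\,\|w\|_\infty\|\delta y\|_Y\|w\|_V$.

The result now follows from Lemma 4. □

### 6.2 Adapted selections

*Proof of Lemma 9.* For a real valued process $\chi$, define
$$
m_k(t):=\min\Big\{|x-v(t)|^2+\Big(\frac{2H_u(t)x}{\theta_k}-\chi(t)\Big)^+\ ;\ \bar u(t)+\theta_kx\in U(t)\Big\}.
$$
The function minimized is continuous and coercive, and the set is closed and contains $0$. By [16, Theorem 14.37], the infimum of a normal integrand is measurable and, where it is attained, has a measurable minimizer. So $m_k$ is progressively measurable and is attained at a process $x_k$.

At each $(t,\omega)$,
$$
\kappa(t,v(t))\le\chi(t)\quad\Longleftrightarrow\quad m_k(t)\to0. \tag{16}
$$
Indeed, if $m_k\to0$, then $x_k\to v$ and $\limsup_k2H_ux_k/\theta_k\le\chi$. Conversely, suppose that $\kappa\le\chi$ and let $\varepsilon>0$. Some sequence in the definition of $\kappa$ has upper limit at most $\chi+\varepsilon$, whence $\limsup_km_k\le\varepsilon$. Taking constant $\chi$ in (16) proves that $\kappa(\cdot,v)$ is measurable.

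Now suppose that $\kappa(\cdot,v)^+$ is integrable. For $j\in\mathbb N$, take $\chi:=\max\{\kappa(\cdot,v),-j\}\in L^1_{\mathcal F}$, and set
$$
v_k:=x_k\mathbf 1_{\{m_k\le1\}} .
$$
Then $\bar u+\theta_kv_k\in\mathcal U$ and $|v_k-v|\le1+|v|$. By (16), $v_k\to v$ a.e. Since $\rho(1+|v|)^2$ is integrable, $v_k\to v$ in $V$. Thus $(\theta_k,v_k)$ is admissible for $v$.

The processes $2H_uv_k/\theta_k$ are bounded above by $1+\chi^+$, and their upper limit is at most $\chi$. Fatou's lemma gives
$$
\mathcal K(v)\le\limsup_k\frac{2\Upsilon_1(v_k)}{\theta_k}\le\mathbb E\int_0^T\max\{\kappa(t,v(t)),-j\}\,dt .
$$
Let $j\to\infty$ and use monotone convergence. □
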